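\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\numberwithin{equation}{section}

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tl}{\tilde{\lambda}}

\begin{document}

\title{On generic convergence to local minimizers in degenerate nonlinear semidefinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

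\begin{abstract}
\noindent In 2022, Okabe, Yamakawa and Fukuda showed how a stabilized sequential quadratic semidefinite programming (SQSDP) method can reach complementarity-AKKT (CAKKT) points of degenerate nonlinear semidefinite programs. Such points may be saddle points. The existing second-order theory for these problems assumes a constant rank property and yields only a weak necessary condition. Here we obtain local minimizers, for almost every linear perturbation of the objective and with the constraints left unchanged. First, for $C^2$ data and without a constraint qualification, every KKT point generically has a strictly complementary multiplier and a nonsingular reduced Hessian that is the same for all multipliers. Second, for analytic constraints, a point is generically a local minimizer if and only if it is Bouligand stationary and satisfies a second-order CAKKT condition introduced here, whether or not multipliers exist. We then add curvature steps to the SQSDP method. Generically, a bounded run converges to a local minimizer with quadratic growth in either of two cases: its outer iterates accumulate at a feasible point where the constraints have a Lipschitz error bound, or the constraints are affine and consistent, however degenerate.
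\end{abstract}

\section{Introduction}

We study the \emph{nonlinear semidefinite programming} (NSDP) problem
\begin{equation}
\label{eq:nsdp}\tag{NSDP}
\begin{array}{ll}
\underset{x\in\R^n}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & g(x)=0,\ X(x)\in\S^d_+,
\end{array}
\end{equation}
in which $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$ and $X\colon\R^n\to\S^d$ are of class $C^2$. Here $\S^d$ denotes the symmetric $d\times d$ matrices and $\S^d_+$ the positive semidefinite ones. Our interest is in degenerate constraints, for which Lagrange multipliers may be nonunique or absent.

The stabilized \emph{sequential quadratic semidefinite programming} (SQSDP) method of Yamakawa and Okuno~\cite{YO22} was designed for this situation. Its analysis uses the approximate Karush-Kuhn-Tucker (AKKT) conditions of~\cite{AHV20}. Okabe, Yamakawa and Fukuda~\cite{OYF22} made the method control the whole product $X(x)Z$ of the constraint and its multiplier. Under a \L{}ojasiewicz-type inequality, they obtained the stronger \emph{complementarity-AKKT} (CAKKT) conditions~\cite{AFHSS21,AMS10}. All these conditions are of first order, so they also accept saddle points and maximizers.

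Methods that use negative curvature reach the weak second-order necessary condition. In nonlinear programming, this is known under a first-order constraint qualification together with the weak constant rank property, or under regularity conditions tailored to a sequential condition~\cite{ABMS10,AHPSS25,AHRS17,GKR17,Ha18}. For NSDP, Li, Yamakawa and Fukuda~\cite{LYF25} assume Robinson's condition and the weak constant rank property. Two gaps remain. The rank property can fail at every feasible point of a degenerate problem. Also, the weak condition does not imply local minimality, whereas local convergence analyses such as~\cite{FS10,WD21} start from a second-order \emph{sufficient} condition.

One cannot expect to close the second gap for every instance~\cite{AZ22,GT99}, so it is natural to ask about almost every instance. The classical genericity theorems~\cite{DGS16,Sh97,SR79} perturb the constraints as well as the objective. This removes the degeneracy under study, and it may leave no feasible point. We therefore keep $g$ and $X$ fixed and replace only $f$, by
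\[
f_c(x):=f(x)-\inner{c}{x}.
\]
We call the resulting problem (NSDP$_c$). For all $c\in\R^n$ outside a set of Lebesgue measure zero, we prove the following.
\begin{itemize}
\item Every KKT point has a strictly complementary multiplier. Its reduced Hessian is nonsingular and does not depend on the multiplier (Theorem~\ref{thm:kkt}). Only $C^2$ data are needed, and no constraint qualification.
\item If $g$ and $X$ are analytic, the local minimizers are exactly the Bouligand stationary points that satisfy a second-order version of CAKKT (Theorem~\ref{thm:generic}). Multipliers need not exist.
\item Consider a bounded run of a stabilized SQSDP method with curvature steps. If its outer iterates accumulate at a feasible point where the error bound constraint qualification holds, the run converges to a point satisfying the second-order sufficient condition. If instead the constraints are affine and consistent, the run converges to a local minimizer with quadratic growth, with no constraint qualification (Theorem~\ref{thm:main}).
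\end{itemize}
The exceptional set does not depend on the starting point or on the parameters of the method. Hence the conclusions hold with probability one when $c$ is drawn uniformly from an arbitrarily small ball.

The closest results that perturb only the objective concern semialgebraic, or more generally definable, problems. The papers~\cite{BDL11,DIL16} show that generic critical points lie on active manifolds. Building on this, \cite{BHS24,DD22} prove that proximal and noisy subgradient methods avoid generic saddle points of weakly convex functions. To apply these methods to~\eqref{eq:nsdp}, one needs projections onto the feasible set, an exact penalty, or a transversality condition. Our method uses only the given functions and their derivatives. Our objective is any $C^2$ function, and in the error bound case so are the constraints.

The remaining sections are arranged as follows. Section~\ref{sec:prelim} fixes notation and introduces the optimality conditions. Section~\ref{sec:method} presents the method, and Section~\ref{sec:conv} contains the main theorems. Section~\ref{sec:examples} gives examples, which show in particular that neither analyticity nor Bouligand stationarity can be dropped from Theorem~\ref{thm:generic}. Section~\ref{sec:conclusion} concludes. Two longer proofs are in the appendices.

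\section{Preliminaries}
\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $[\,\cdot\,]_+$ for the projection onto $\S^d_+$, and $\A(x)\xi:=DX(x)\xi$. Put
\[
G:=(g,X),\qquad K:=\{0\}\times\S^d_+,\qquad \Omega:=G^{-1}(K).
\]
For $\lambda=(y,Z)\in\R^m\times\S^d$, the Lagrangian and the feasibility measure are
\[
L(x,\lambda):=f(x)-\inner{\lambda}{G(x)},\qquad P(x):=\tfrac12\dist(G(x),K)^2.
\]
The Bouligand tangent cone is $T_\Omega(x)$. The letter $C$ denotes positive constants that may change from line to line, and ``null'' means of Lebesgue measure zero. Statements written for $f$ apply equally to each $f_c$.

The \emph{error bound constraint qualification} holds at $x^*\in\Omega$ if
\begin{equation}
\label{eq:eb}
\dist(x,\Omega)\le C\,\dist(G(x),K)\quad\mbox{for all $x$ near $x^*$}.
\end{equation}
It is weaker than Robinson's condition. The \emph{\L{}ojasiewicz inequality} holds at $x^*\in\Omega$ if, for some $\theta\in[1/2,1)$,
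\begin{equation}
\label{eq:loj}
P(x)^\theta\le C\norm{\nabla P(x)}\quad\mbox{for all $x$ near $x^*$}.
\end{equation}
If $g$ and $X$ are analytic, then $P$ is $C^1$ and subanalytic, so~\eqref{eq:loj} holds at every feasible point~\cite{BDL07}.

\subsection{Optimality conditions}

A point $x\in\Omega$ is a \emph{KKT point} if its multiplier set
\[
\Lambda(x):=\{\lambda=(y,Z)\mid \nabla_xL(x,\lambda)=0,\ Z\succeq0,\ X(x)Z=0\}
\]
is nonempty. It is \emph{B-stationary} (Bouligand stationary) if $\inner{\nabla f(x)}{h}\ge0$ for all $h\in T_\Omega(x)$. KKT points and local minimizers are always B-stationary. We call $x\in\Omega$ a \emph{strong local minimizer} if $f(z)\ge f(x)+\beta\norm{z-x}^2$ for some $\beta>0$ and all $z\in\Omega$ near $x$.

For any $x\in\R^n$, feasible or not, define the subspace
\[
\mathcal C(x):=\left\{(\xi,a,A)\in\R^n\times\R^m\times\R^{d\times d}\ \left|\
\begin{array}{l}
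\inner{\nabla g_i(x)}{\xi}=a_ig_i(x)\ \mbox{ for all $i$},\\
\A(x)\xi=AX(x)+X(x)A^\top
\end{array}\right.\right\}
\]
and the quadratic form
\[
q(x,\lambda;\xi,A):=\inner{\nabla^2_{xx}L(x,\lambda)\xi}{\xi}+2\inner{Z}{AX(x)A^\top}.
\]
At a KKT point these are familiar objects. Let $x\in\Omega$, let $\Pi$ be the orthogonal projector onto $\ker X(x)$, and let $\dagger$ denote the pseudoinverse. The $\xi$-components of $\mathcal C(x)$ form the subspace
\[
T(x):=\{\xi\mid Dg(x)\xi=0,\ \Pi(\A(x)\xi)\Pi=0\}.
\]
Indeed, for $\xi\in T(x)$ one can take $A=\frac12(I+\Pi)(\A(x)\xi)X(x)^\dagger$. If $\lambda\in\Lambda(x)$ and $(\xi,a,A)\in\mathcal C(x)$, then $Z^{1/2}\A(x)\xi=Z^{1/2}AX(x)$. Hence $q(x,\lambda;\xi,A)$ equals
\[
q_\lambda(\xi):=\inner{\nabla^2_{xx}L(x,\lambda)\xi}{\xi}+2\inner{Z}{(\A(x)\xi)X(x)^\dagger(\A(x)\xi)},
\]
which is the Hessian of the Lagrangian plus the usual curvature term~\cite{Sh97}. We call the restriction of $q_\lambda$ to $T(x)$ the \emph{reduced Hessian}.

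\begin{definition}
\label{def:morse}
A KKT point $x$ is a \emph{Morse KKT point} if
\begin{itemize}
\item[(a)] some $(y,Z)\in\Lambda(x)$ is strictly complementary, that is, $\rank\,X(x)+\rank\,Z=d$;
\item[(b)] the reduced Hessian is the same for all $\lambda\in\Lambda(x)$;
\item[(c)] the reduced Hessian is nonsingular.
\end{itemize}
\end{definition}

This definition allows $\Lambda(x)$ to be unbounded. Under (a), the critical cone equals $T(x)$, so the second-order sufficient condition says that the reduced Hessian is positive definite.

The next condition does not require multipliers to exist. Its name reflects the role of $a$ and $A$ as logarithmic derivatives of the constraints.

\begin{definition}
\label{def:log}
A point $x^*\in\Omega$ satisfies the \emph{log-CAKKT2 conditions} if there are $x_k\to x^*$, $\lambda_k=(y_k,Z_k)\in\R^m\times\S^d_+$ and $\varepsilon_k\to0$ such that
\begin{gather}
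\nabla_xL(x_k,\lambda_k)\to0,\qquad (y_k)_i\,g_i(x_k)\to0\ \mbox{ for all $i$},\qquad X(x_k)Z_k\to0,\label{eq:first}\\
q(x_k,\lambda_k;\xi,A)\ge-\varepsilon_k\norm{(\xi,a,A)}^2\quad\mbox{for all }(\xi,a,A)\in\mathcal C(x_k).\label{eq:second}
\end{gather}
\end{definition}

Condition~\eqref{eq:first} implies CAKKT as defined in~\cite{OYF22}. Condition~\eqref{eq:second} is a matrix counterpart of Haeser's second-order complementarity~\cite{Ha18}. It involves no pseudoinverse and no estimate of the rank of $X(x^*)$.

Barrier methods generate such sequences. Let $m=0$, $X(x)\succ0$ and $Z=\mu X(x)^{-1}$. Then $X(x)Z=\mu I$, and on $\mathcal C(x)$ the Hessian form of $f-\mu\log\det X$ equals $q+2\mu\,\tr(A^2)$. So limits of approximate second-order points of the barrier function satisfy Definition~\ref{def:log} when $\mu$ and the tolerances tend to zero.

B-stationarity follows from~\eqref{eq:first} when the degeneracy is confined to the affine constraints.

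\begin{proposition}
\label{prop:B}
Suppose that $g=(g^1,g^2)$ and $X=\diag(X^1,X^2)$, and put $G^j:=(g^j,X^j)$. Let $G^1$ be affine, with feasible set $\Omega^1$. Suppose that $x^*\in\Omega$ satisfies Robinson's condition relative to $\Omega^1$: the only $\lambda^2=(y^2,Z^2)$ with
\[
Z^2\succeq0,\qquad X^2(x^*)Z^2=0,\qquad \inner{\lambda^2}{DG^2(x^*)(z-x^*)}\le0\ \mbox{ for all }z\in\Omega^1
\]
is zero. If~\eqref{eq:first} holds with $x_k\to x^*$ and $Z_k\succeq0$, then $x^*$ is B-stationary.
\end{proposition}

Either group of constraints may be empty. If all constraints are affine, the relative Robinson condition is void.

\begin{proof}
Split $\lambda_k$ into $\lambda^1_k$ and $\lambda^2_k$, using the diagonal blocks of $Z_k$. For $z\in\Omega^1$,
\[
\inner{\lambda^1_k}{DG^1(x_k)(z-x_k)}=\inner{\lambda^1_k}{G^1(z)}-\inner{\lambda^1_k}{G^1(x_k)}\ge-o(1).
\]
Hence $\inner{\nabla f(x_k)-DG^2(x_k)^*\lambda^2_k}{z-x_k}\ge-o(1)$. If $\{\lambda^2_k\}$ were unbounded, division by $\norm{\lambda^2_k}$ along a subsequence would contradict the hypothesis. Let $\lambda^2$ be an accumulation point. Then $\inner{\nabla f(x^*)}{h}\ge\inner{\lambda^2}{DG^2(x^*)h}$ for $h\in T_\Omega(x^*)$. The right-hand side is nonnegative, because $\inner{\lambda^2}{G^2(\cdot)}$ is nonnegative on $\Omega$ and vanishes at $x^*$.
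\end{proof}

\subsection{Generic objectives on a manifold}

Let $M$ be an embedded $C^2$ submanifold of $\R^n$. Its normal bundle $NM:=\{(x,p)\mid x\in M,\ p\in N_xM\}$ is a $C^1$ manifold of dimension $n$. We use a standard consequence of Sard's theorem.

\begin{lemma}
\label{lem:sard}
Let $\mathcal E\subset NM$ be null. For almost every $c$, each critical point $x$ of $f_c|_M$ has a nonsingular Hessian on $M$ and satisfies $(x,\nabla f_c(x))\notin\mathcal E$.
\end{lemma}

\begin{proof}
The map $\pi(x,p):=\nabla f(x)-p$ from $NM$ to $\R^n$ is $C^1$, and both manifolds have dimension $n$. So $\pi(\mathcal E)$ and the set of critical values of $\pi$ are null. The fiber $\pi^{-1}(c)$ consists of the pairs $(x,\nabla f_c(x))$ with $x$ critical for $f_c|_M$. Locally, write $M=\{\Psi=0\}$ with $D\Psi$ surjective, and $p=D\Psi(x)^*u$. The derivative of $\pi$ sends $(\xi,\dot u)$, with $\xi\in T_xM$, to $\nabla^2(f-\inner{u}{\Psi})(x)\xi-D\Psi(x)^*\dot u$. It is singular exactly when the Hessian of $f_c|_M$ is singular.
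\end{proof}

\section{The proposed SQSDP method}
\label{sec:method}

The method keeps the subproblem, the merit function and the safeguarded multiplier update (the M-iterate) of~\cite{OYF22,YO22}. It omits their other multiplier updates and adds a curvature test.

\subsection{The subproblem and the merit function}

Given $x$, $\lambda=(y,Z)$, $\sigma>0$ and $H\succ0$, the stabilized subproblem is
\begin{equation}
\label{eq:sub}
\begin{array}{ll}
\underset{(\xi,\zeta,\Sigma)}{\mbox{minimize}} & \inner{\nabla f(x)}{\xi}+\frac12\inner{H\xi}{\xi}+\frac\sigma2\big(\norm{\zeta}^2+\norm{\Sigma}^2\big)\\[2pt]
\mbox{subject to} & G(x)+DG(x)\xi+\sigma\big((\zeta,\Sigma)-\lambda\big)\in K.
\end{array}
\end{equation}
The merit function is the augmented Lagrangian
\[
F(x;\sigma,\lambda):=f(x)+\frac1{2\sigma}\dist(G(x)-\sigma\lambda,K)^2.
\]
With $(x,\sigma,\lambda)$ we associate a slack matrix and a multiplier estimate,
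\[
S:=[X(x)-\sigma Z]_+,\qquad \tl=(\tilde y,\tilde Z):=\big(y-g(x)/\sigma,\ [Z-X(x)/\sigma]_+\big).
\]
Then $\nabla F(x;\sigma,\lambda)=\nabla_xL(x,\tl)$, and
\begin{equation}
\label{eq:slack}
S\tilde Z=0,\qquad G(x)-(0,S)=\sigma(\lambda-\tl),\qquad \sigma\norm{\tl}\le\sqrt{2P(x)}+\sigma\norm{\lambda}.
\end{equation}

\subsection{The curvature test}

The function $F$ need not be twice differentiable. However, $(I+A)S(I+A)^\top\succeq0$ for every $A\in\R^{d\times d}$. Therefore $F(x+\xi;\sigma,\lambda)$ is bounded above by the $C^2$ function
\[
\hat F(\xi,A):=f(x+\xi)+\frac1{2\sigma}\big\|G(x+\xi)-\sigma\lambda-\big(0,(I+A)S(I+A)^\top\big)\big\|^2,
\]
with equality at $(0,0)$. This device is related to squared slack variables~\cite{LFF18}. By~\eqref{eq:slack}, the gradient of $\hat F$ at the origin is $(\nabla F(x;\sigma,\lambda),0)$, and its Hessian form there is
\begin{equation}
\label{eq:Q}
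\begin{split}
Q(\xi,A):={}&\inner{\nabla^2_{xx}L(x,\tl)\xi}{\xi}+2\inner{\tilde Z}{ASA^\top}\\
&+\frac1\sigma\big\|DG(x)\xi-(0,AS+SA^\top)\big\|^2.
\end{split}
\end{equation}

\begin{lemma}
\label{lem:convert}
Let $x_k\to x^*$, $\sigma_k\to0$, $\gamma_k\to0$ and $P(x_k)/\sigma_k\to0$, and let $\{\lambda_k\}$ be bounded. Suppose that $\norm{\nabla F(x_k;\sigma_k,\lambda_k)}\le\gamma_k$ and that the corresponding form $Q_k$ has no eigenvalue below $-\gamma_k$. Then $x^*$ satisfies log-CAKKT2, with multipliers $\tl_k$.
\end{lemma}

\begin{proof}
Clearly $x^*\in\Omega$. Put $r_k:=\norm{G(x_k)-(0,S_k)}$. By~\eqref{eq:slack}, $\sigma_k\norm{\tl_k}^2\to0$, and hence $r_k\norm{\tl_k}\to0$ and $r_k^2/\sigma_k\to0$. Since $X(x_k)\tilde Z_k=(X(x_k)-S_k)\tilde Z_k$, we get~\eqref{eq:first}. For $(\xi,a,A)\in\mathcal C(x_k)$, the last term of~\eqref{eq:Q} is at most $(\norm a^2+4\norm A^2)r_k^2/\sigma_k$. Replacing $S_k$ by $X(x_k)$ in the second term changes it by at most $2r_k\norm{\tl_k}\norm A^2$. This gives~\eqref{eq:second}.
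\end{proof}

\begin{proposition}
\label{prop:nec}
Every local minimizer of~\eqref{eq:nsdp} satisfies log-CAKKT2.
\end{proposition}

\begin{proof}
Let $x^*$ minimize $f$ over the feasible points of a closed ball centered at $x^*$. Put $\bar f:=f+\norm{\cdot-x^*}^4$, let $\sigma_k\to0$, and let $x_k$ minimize $\bar f+P/\sigma_k$ over the ball. The inequality $\bar f(x_k)+P(x_k)/\sigma_k\le f(x^*)$ gives $x_k\to x^*$ and $P(x_k)/\sigma_k\to0$. For large $k$, the origin is thus a local minimizer of the function $\hat F$ built from $\bar f$ and $\lambda=0$. Lemma~\ref{lem:convert} gives the claim for $\bar f$. It follows for $f$, since the first two derivatives of $\bar f-f$ vanish at $x^*$.
\end{proof}

\subsection{Proposed algorithm}

We write $F_k:=F(\,\cdot\,;\sigma_k,\lambda_k)$. Steps 1 and 2 below use the data $(x,\sigma_k,\lambda_k)$.

\begin{algorithm}
\label{alg}
\
\begin{description}
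\item[Step 0.] Choose $x\in\R^n$, a compact convex set $\mathcal D\subset\R^m\times\S^d_+$, $\lambda_0\in\mathcal D$, constants $\sigma_0,\gamma_0>0$, $0<\nu_1\le\nu_2$, $\tau\in(0,1/2)$, and positive numbers $\Delta_k\to0$. Set $k:=0$.

\item[Step 1.] If $\norm{\nabla F_k(x)}\le\gamma_k$, go to Step 2. Otherwise, solve~\eqref{eq:sub} with some $H$ satisfying $\nu_1I\preceq H\preceq\nu_2I$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $t\norm\xi\le\Delta_k$ and
\[
F_k(x+t\xi)\le F_k(x)+\tau t\inner{\nabla F_k(x)}{\xi}.
\]
Set $x:=x+t\xi$ and repeat Step 1.

\item[Step 2.] If $Q$ has no eigenvalue below $-\gamma_k$, go to Step 3. Otherwise, take a unit vector $(\xi,A)$ with $Q(\xi,A)<-\gamma_k$ and $\inner{\nabla F_k(x)}{\xi}\le0$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $t\norm\xi\le\Delta_k$ and
\[
F_k(x+t\xi)\le F_k(x)-\tau\gamma_kt^2.
\]
Set $x:=x+t\xi$ and go to Step 1.

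\item[Step 3.] Record $x_k:=x$, $\tl_k:=\tl$ and $S_k:=S$. Let $\lambda_{k+1}$ be the projection of $\tl_k$ onto $\mathcal D$. Set $\sigma_{k+1}:=\sigma_k/2$, $\gamma_{k+1}:=\gamma_k/2$ and $k:=k+1$, and go to Step 1.
\end{description}
\end{algorithm}

We call the points $x_k$ the \emph{outer iterates}, and the sequence of all values of $x$ the \emph{run}. The radii $\Delta_k$ may decrease arbitrarily slowly. They serve only to prove convergence of the whole run.

\section{Global convergence}
\label{sec:conv}

As in~\cite{OYF22}, statements about the algorithm are made under a boundedness assumption.

\begin{assumption}
\label{as}
The run of Algorithm~\ref{alg} is bounded.
\end{assumption}

We first record properties that hold for every objective. We then prove the two genericity theorems, which do not involve the algorithm, and finally combine them.

\subsection{Properties valid for every objective}

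Items (ii) and (iii) below follow the arguments of~\cite{AMS10,OYF22}. For nonlinear programs, item (iv) is in~\cite{AHPS25}.

\begin{lemma}
\label{lem:basic}
Suppose that Assumption~\ref{as} holds, and let $x^*\in\Omega$.
\begin{itemize}
\item[(i)] Step 3 is executed infinitely often.
\item[(ii)] $\norm{\nabla P(x_k)}\le C\sigma_k$ for all $k$.
\item[(iii)] If~\eqref{eq:loj} holds, then $P(x_k)/\sigma_k\le C\sigma_k^{1/\theta-1}$ whenever $x_k$ is near $x^*$.
\item[(iv)] If~\eqref{eq:eb} holds, then~\eqref{eq:loj} holds with $\theta=1/2$, and $\norm{\tl_k}\le C$ whenever $x_k$ is near $x^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $k$; in this item, constants may depend on $k$. Eliminating $(\zeta,\Sigma)$ from~\eqref{eq:sub} shows that $\xi$ minimizes
\[
\inner{\nabla f(x)}{\xi}+\tfrac12\inner{H\xi}{\xi}+\tfrac1{2\sigma_k}\dist(G(x)+DG(x)\xi-\sigma_k\lambda_k,K)^2.
\]
This function is $\nu_1$-strongly convex. Its gradient is $C$-Lipschitz and equals $\nabla F_k(x)$ at zero. Hence, in Step 1, $\inner{\nabla F_k(x)}{\xi}\le-\nu_1\norm\xi^2$ and $\gamma_k/C\le\norm\xi\le C$. Since $\nabla F_k$ is Lipschitz on bounded sets, the accepted $t$ is bounded away from zero. In Step 2,
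\[
F_k(x+t\xi)\le\hat F(t\xi,tA)\le F_k(x)-\tfrac12\gamma_kt^2+o(t^2).
\]
The remainder is uniform along the run, because second derivatives are uniformly continuous on bounded sets. So $t$ is again bounded away from zero. Each step therefore lowers $F_k$ by a fixed amount, and this can happen only finitely often.

(ii) Let $u(x)$ be the projection of $G(x)$ onto the polar cone of $K$. Then $\nabla P(x)=DG(x)^*u(x)$. The projection of $G(x_k)-\sigma_k\lambda_k$ onto that cone is $-\sigma_k\tl_k$, so $\norm{u(x_k)+\sigma_k\tl_k}\le\sigma_k\norm{\lambda_k}$. It remains to note that $\norm{DG(x_k)^*\tl_k}\le\norm{\nabla f(x_k)}+\gamma_k\le C$.

(iii) This follows from (ii) and~\eqref{eq:loj}.

(iv) Let $x$ be near $x^*$, let $z\in\Omega$ be nearest to $x$, and put $v:=\norm{u(x)}=\sqrt{2P(x)}$. We have $\inner{u(x)}{G(x)}=v^2$, $\inner{u(x)}{G(z)}\le0$ and $\norm{x-z}\le Cv$. Thus
\[
Cv\norm{\nabla P(x)}\ge\inner{u(x)}{DG(x)(x-z)}\ge v^2-Cv\norm{x-z}^2\ge v^2/2.
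\]
This is~\eqref{eq:loj} with $\theta=1/2$. Then $\sqrt{P(x_k)}\le C\sigma_k$ by (ii), and~\eqref{eq:slack} bounds $\tl_k$.
\end{proof}

The next lemma adapts the classical capture argument for descent methods.

\begin{lemma}
\label{lem:capture}
Suppose that Assumption~\ref{as} holds. If $\{x_k\}$ accumulates at a strict local minimizer $x^*$ at which~\eqref{eq:loj} holds, then the run converges to $x^*$.
\end{lemma}

\begin{proof}
Take any $r>0$ so small that, on the closed ball of radius $2r$ around $x^*$, inequality~\eqref{eq:loj} holds and $x^*$ is the only feasible minimizer. There is $\beta>0$ such that, for all large $k$,
\begin{equation}
\label{eq:annulus}
F_k(z)\ge f(x^*)+\beta\quad\mbox{whenever } r\le\norm{z-x^*}\le2r.
\end{equation}
Otherwise, a limit would give a feasible $z$ in this annulus with $f(z)\le f(x^*)$. If $\norm{x_k-x^*}<r$, Lemma~\ref{lem:basic}(iii) gives
\[
F_{k+1}(x_k)\le f(x_k)+e_k,\qquad e_k:=C\sigma_k^{1/\theta-1},
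\]
and $\sum_ke_k<\infty$. Choose $k_0$ such that~\eqref{eq:annulus} and $\Delta_k<r$ hold for $k\ge k_0$, $\norm{x_{k_0}-x^*}<r$, and $f(x_{k_0})+\sum_{k\ge k_0}e_k<f(x^*)+\beta$.

We argue by induction on $k\ge k_0$. Outer iteration $k+1$ starts in the open ball of radius $r$, with merit value below $f(x^*)+\beta$. Its steps lower that value and are shorter than $r$. So they can neither enter the annulus nor jump over it. Moreover, $f(x_{k+1})\le F_{k+1}(x_{k+1})\le f(x_k)+e_k$, which continues the induction. The run thus stays in the ball, and $r$ was arbitrarily small.
\end{proof}

\subsection{Generic KKT points}

\begin{theorem}
\label{thm:kkt}
Let $f$, $g$ and $X$ be of class $C^2$. For almost every $c$, all KKT points of {\rm(NSDP$_c$)} are Morse KKT points.
\end{theorem}

The proof uses the usual Schur complement reduction. Let $J\subset\{1,\dots,d\}$ have complement $J'$, and order the indices so that $J$ comes first. On the open set $\mathcal O_J:=\{x\mid X_{JJ}(x)\succ0\}$, define
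\[
B:=\begin{pmatrix}-X_{JJ}^{-1}X_{JJ'}\\ I\end{pmatrix},\qquad
X^-:=\begin{pmatrix}X_{JJ}^{-1}&0\\0&0\end{pmatrix},\qquad
Y:=B^\top XB,\qquad \Phi:=(g,Y).
\]
On $\mathcal O_J$, we have $X\succeq0$ if and only if $Y\succeq0$. Differentiation gives
\[
DY\xi=B^\top(\A\xi)B,\qquad D^2Y[\xi,\xi]=B^\top\big(D^2X[\xi,\xi]-2(\A\xi)X^-(\A\xi)\big)B.
\]
Each $x\in\Omega$ satisfies $x\in\mathcal O_J$ and $\Phi(x)=0$ for some $J$. At such a point, the columns of $B$ form a basis of $\ker X$, and $XX^-X=X$. Consequently $T(x)=\ker D\Phi(x)$. The multipliers are the pairs $\lambda=(y,BWB^\top)$ for which $w:=(y,W)$ satisfies $W\succeq0$ and $\nabla f(x)=D\Phi(x)^*w$. Strict complementarity means $W\succ0$. Finally, substituting $\A\xi=AX+XA^\top$ in the formula for $D^2Y$ gives
\begin{equation}
\label{eq:reduced}
q_\lambda(\xi)=\inner{\nabla^2f(x)\xi}{\xi}-\inner{w}{D^2\Phi(x)[\xi,\xi]}\qquad\mbox{for }\xi\in T(x).
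\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kkt}]
Fix $J$, and let $\Psi$ consist of some $\rho\ge0$ scalar components of $\Phi$. Put
\begin{align*}
M&:=\{x\in\mathcal O_J\mid \Psi(x)=0,\ \rank\,D\Psi(x)=\rho\},\\
E&:=\{x\in M\mid \Phi(x)=0,\ \rank\,D\Phi(x)=\rho\}.
\end{align*}
Then $M$ is a $C^2$ manifold, which need not be contained in $\Omega$, and $E$ is closed in $M$. Finitely many such sets $E$ cover $\Omega$, so it suffices to treat the KKT points in one of them.

For $x\in E$, we have $T_xM=T(x)$, and $D\Phi(x)^*$ maps onto $N_xM$. Define
\[
V(x):=\{D\Phi(x)^*(y,W)\mid W\succeq0\},\qquad V^\circ(x):=\{D\Phi(x)^*(y,W)\mid W\succ0\}.
\]
The set $V^\circ(x)$ is the interior of the convex set $V(x)$ in $N_xM$. Hence $V(x)\setminus V^\circ(x)$ is null in $N_xM$. The graphs of $V$ and $V^\circ$ over $E$ are $\sigma$-compact. By Fubini's theorem,
\[
\mathcal E_1:=\{(x,p)\mid x\in E,\ p\in V(x)\setminus V^\circ(x)\}
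\]
is null in $NM$. By Lebesgue's density theorem, so is
\[
\mathcal E_2:=\{(x,p)\in NM\mid x\in E\mbox{ is not a density point of $E$ in $M$}\},
\]
where $\mathcal E_2:=\emptyset$ if $\dim M=0$. Take $c$ as in Lemma~\ref{lem:sard} for $\mathcal E_1\cup\mathcal E_2$, and let $x\in E$ be a KKT point of (NSDP$_c$). Since $\nabla f_c(x)\in V(x)$, the point $x$ is critical for $f_c|_M$. Avoidance of $\mathcal E_1$ gives Definition~\ref{def:morse}(a).

Avoidance of $\mathcal E_2$ shows that, in a chart of $M$, the tangent cone of $E$ at $x$ is the whole space. The $C^2$ map $\Phi|_M$ vanishes on $E$. By Taylor's formula, its first derivative at $x$ is therefore zero, and then so is its second derivative. Let $\xi\in T(x)$, and take a $C^2$ curve $z(t)$ in $M$ with $z(0)=x$ and $z'(0)=\xi$. We obtain
\[
D^2\Phi(x)[\xi,\xi]+D\Phi(x)z''(0)=0.
\]
For every multiplier, \eqref{eq:reduced} now becomes
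\[
q_\lambda(\xi)=\inner{\nabla^2f(x)\xi}{\xi}+\inner{\nabla f_c(x)}{z''(0)}=(f_c\circ z)''(0).
\]
Thus the reduced Hessian is the Hessian of $f_c|_M$. This proves (b), and Lemma~\ref{lem:sard} gives (c).
\end{proof}

Morse KKT points have a primal-dual error bound, even when they are saddle points. The proof follows the familiar argument for noncritical multipliers~\cite{IS12,MS19}.

\begin{lemma}
\label{lem:eb}
Let $x^*$ be a Morse KKT point.
\begin{itemize}
\item[(i)] For each $R>0$, there are $C>0$ and a neighborhood of $x^*$ on which
\[
\norm{x-x^*}+\dist(\lambda,\Lambda(x^*))\le C\big(\norm{\nabla_xL(x,\lambda)}+\norm{G(x)-(0,S)}\big)
\]
for all $\lambda=(y,Z)$ and $S$ with $\norm\lambda\le R$, $Z\succeq0$, $S\succeq0$ and $SZ=0$.
\item[(ii)] If the reduced Hessian is positive semidefinite, then it is positive definite and $x^*$ is a strong local minimizer.
\end{itemize}
\end{lemma}

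\begin{proof}
The proof is given in Appendix A.
\end{proof}

\subsection{Analytic constraints without multipliers}

When the multipliers diverge, the terms in~\eqref{eq:second} may be unbounded, and one cannot pass to the limit directly. The next theorem shows that a geometric statement survives, for every objective. It is in the spirit of the first-order projection formula for subgradients~\cite{BDLS07}.

Below, \emph{definable} means globally subanalytic. We use the standard facts collected in~\cite{DM96}. Analytic functions restricted to compact boxes are definable. Definable sets are closed under first-order formulas, admit definable selections, and split into finitely many $C^2$ cells. A definable function on a definable manifold is continuous outside a subset of smaller dimension.

\begin{theorem}
\label{thm:strata}
Let $g$ and $X$ be analytic. There is a locally finite partition $\mathcal M$ of $\Omega$ into bounded definable $C^2$ manifolds, depending only on $g$ and $X$, with the following property. For every $C^2$ objective $f$, if $x\in M\in\mathcal M$ satisfies log-CAKKT2, then $x$ is a critical point of $f|_M$ with positive semidefinite Hessian on $M$.
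\end{theorem}

\begin{proof}
The proof is given in Appendix B.
\end{proof}

For generic objectives, this controls the whole feasible set near a B-stationary point. The reason is that the objective grows linearly in feasible directions normal to $M$, as in the semialgebraic theory~\cite{DIL16}.

\begin{theorem}
\label{thm:generic}
Let $g$ and $X$ be analytic and let $f$ be of class $C^2$. For almost every $c$, the following are equivalent for every feasible point $x^*$ of {\rm(NSDP$_c$)}:
\begin{itemize}
\item[(i)] $x^*$ is a local minimizer;
\item[(ii)] $x^*$ is B-stationary and satisfies log-CAKKT2;
\item[(iii)] $x^*$ is a strong local minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:nec}, only (ii)$\Rightarrow$(iii) needs proof. Since $\mathcal M$ is countable, we may fix $M\in\mathcal M$ and consider $x^*\in M$. For $(x,p)\in NM$, let $\omega(x,p)$ be the supremum of the numbers $\beta\in[0,1]$ such that
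\[
\inner{p}{z-x}\ge\beta\norm{z-x}\quad\mbox{for all }z\in\Omega\cap(x+N_xM)\mbox{ with }\norm{z-x}\le\beta.
\]
The function $\omega$ is definable, so its set $\mathcal E_1$ of discontinuity points is null in $NM$. Next, consider the convex cone
\[
V(x):=\{p\in N_xM\mid \inner ph\ge0\mbox{ for all }h\in T_\Omega(x)\}.
\]
If $\omega(x,p)=0$, a compactness argument gives a unit vector $h\in T_\Omega(x)\cap N_xM$ with $\inner ph\le0$. Then $p$ is not interior to $V(x)$ in $N_xM$. So the definable set
\[
\mathcal E_2:=\{(x,p)\in NM\mid p\in V(x),\ \omega(x,p)=0\}
\]
has null fibers, and it is null.

Take $c$ as in Lemma~\ref{lem:sard} for $\mathcal E_1\cup\mathcal E_2$, and let $x^*\in M$ satisfy (ii). By Theorem~\ref{thm:strata}, $x^*$ is critical for $f_c|_M$ and the Hessian is positive semidefinite. It is also nonsingular, hence positive definite. B-stationarity gives $\nabla f_c(x^*)\in V(x^*)$, so $\omega$ is positive and continuous at $(x^*,\nabla f_c(x^*))$.

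For $z\in\Omega$ near $x^*$, let $x$ be the nearest point of $M$, and let $p$ be the projection of $\nabla f_c(x)$ onto $N_xM$. Then $z-x\in N_xM$, and $(x,p)\to(x^*,\nabla f_c(x^*))$ as $z\to x^*$. For some $\beta>0$ and all such $z$ close enough to $x^*$,
\begin{align*}
f_c(z)&\ge f_c(x)+\inner{p}{z-x}-C\norm{z-x}^2\\
&\ge f_c(x^*)+\beta\norm{x-x^*}^2+\beta\norm{z-x}-C\norm{z-x}^2\\
&\ge f_c(x^*)+\tfrac\beta2\norm{z-x^*}^2.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence to local minimizers}

\begin{theorem}
\label{thm:main}
Let $f$, $g$ and $X$ be of class $C^2$. There is a null set $\mathcal N\subset\R^n$, depending only on these functions, with the following property. Let $c\notin\mathcal N$, apply Algorithm~\ref{alg} to {\rm(NSDP$_c$)}, and suppose that Assumption~\ref{as} holds. Then every accumulation point $x^*$ of $\{x_k\}$ is stationary for $P$, and the following statements hold.
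\begin{itemize}
\item[(i)] Suppose that $\tl_k$ is bounded along a subsequence on which $x_k\to x^*$. Then $x^*$ is a KKT point and a strong local minimizer. It has a strictly complementary multiplier, and the second-order sufficient condition holds for every multiplier.
\item[(ii)] Suppose that $x^*$ is feasible and satisfies the error bound~\eqref{eq:eb}. Then the conclusions of (i) hold, the run converges to $x^*$, and
\[
\norm{x_k-x^*}+\dist(\tl_k,\Lambda(x^*))=O(\sigma_k).
\]
\item[(iii)] Suppose that $g$ and $X$ are analytic and $x^*$ is feasible. Then $x^*$ satisfies log-CAKKT2. If it is B-stationary, as it is under the hypotheses of Proposition~\ref{prop:B}, then it is a strong local minimizer and the run converges to it.
\item[(iv)] Suppose that $g$ and $X$ are affine and $\Omega\ne\emptyset$. Then the run converges to a strong local minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
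Let $\mathcal N$ be the exceptional set of Theorem~\ref{thm:kkt}, together with that of Theorem~\ref{thm:generic} when $g$ and $X$ are analytic. Lemma~\ref{lem:basic}(ii) gives $\nabla P(x^*)=0$.

\medskip\noindent\textbf{Case (i)} Pass to a subsequence with $(x_k,\tl_k)\to(x^*,\lambda)$. By~\eqref{eq:slack} and $\gamma_k=O(\sigma_k)$,
\begin{equation}
\label{eq:res}
\norm{\nabla_xL(x_k,\tl_k)}+\norm{G(x_k)-(0,S_k)}=O(\sigma_k).
\end{equation}
Since $S_k,\tilde Z_k\succeq0$ and $S_k\tilde Z_k=0$, the point $x^*$ is a KKT point and $\lambda\in\Lambda(x^*)$. It is a Morse KKT point by Theorem~\ref{thm:kkt}. Lemma~\ref{lem:eb}(i) gives $x_k-x^*=O(\sigma_k)$, and hence $S_k-X(x^*)=O(\sigma_k)$.

Fix $\xi\in T(x^*)$ and $A$ with $\A(x^*)\xi=AX(x^*)+X(x^*)A^\top$. Then
\[
DG(x_k)\xi-(0,AS_k+S_kA^\top)=O(\sigma_k).
\]
So the last term of~\eqref{eq:Q} is $O(\sigma_k)$, regardless of how the rank of the constraint derivative varies. Passing to the limit in $Q_k(\xi,A)\ge-\gamma_k\norm{(\xi,A)}^2$ gives $q_\lambda(\xi)\ge0$. Lemma~\ref{lem:eb}(ii) and Definition~\ref{def:morse} yield the claims.

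\medskip\noindent\textbf{Case (ii)} By Lemma~\ref{lem:basic}(iv), case (i) applies and~\eqref{eq:loj} holds. Lemma~\ref{lem:capture} gives convergence of the run. Then the whole sequence $\{\tl_k\}$ is bounded, so~\eqref{eq:res} holds for all $k$. Lemma~\ref{lem:eb}(i) gives the rate.

\medskip\noindent\textbf{Case (iii)} Inequality~\eqref{eq:loj} holds at $x^*$. Lemmas~\ref{lem:basic}(iii) and~\ref{lem:convert} show that $x^*$ satisfies log-CAKKT2. The rest follows from Theorem~\ref{thm:generic} and Lemma~\ref{lem:capture}.

\medskip\noindent\textbf{Case (iv)} Here $P$ is convex with minimum value zero, so $\nabla P(x^*)=0$ implies $x^*\in\Omega$. Now apply case (iii) and Proposition~\ref{prop:B}, with the second group of constraints empty.
\end{proof}

\section{Examples}
\label{sec:examples}

The first two examples lie outside the constant rank theory and are covered by Theorem~\ref{thm:main}. The last two mark the limits of Theorem~\ref{thm:generic}. In all of them, $x=(u,v)\in\R^2$.

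\subsection{A nonconvex problem with no KKT point}

Both test problems of~\cite{OYF22} have affine constraints with no strictly feasible point. Theorem~\ref{thm:main}(iv) applies to such constraints with any $C^2$ objective. For instance, add a free variable to the first one:
\[
f(x)=(v^2-1)^2,\qquad X(x)=\begin{pmatrix}0&-u\\-u&1\end{pmatrix}.
\]
Then $\Omega=\{u=0\}$, and (NSDP$_c$) has no KKT point when $c_1\ne0$. For small $c$ it has three B-stationary points, one of which is a local maximizer. For almost every such $c$, each bounded run converges to one of the other two.

\subsection{Constant rank can fail everywhere}

Let $g(x)=(v,uv)$ and $f(x)=-u^2$, with no matrix constraint. The error bound holds on $\Omega=\{v=0\}$. The rank of $Dg$ is one on $\Omega$ and two elsewhere. For every $c$, the point $x^*=(-c_1/2,0)$ is a KKT point and maximizes $f_c$ on $\Omega$. The sequence $x_k=(-c_1/2,1/k)$, $y_k=(-c_2,0)$ satisfies~\eqref{eq:first}, and $\ker Dg(x_k)=\{0\}$. A curvature test on this kernel therefore accepts $x^*$ for every $c$. This is why Definition~\ref{def:log} uses the larger space $\mathcal C(x_k)$.

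\subsection{Analyticity cannot be replaced by smoothness}

Let $E\subset\R$ be a Cantor set of positive measure. Take $\varphi\in C^\infty(\R)$ that vanishes on $E$ and has a simple zero in each bounded gap of $E$. Put
\[
X(x)=\diag(v,\ v-\varphi(u)),\qquad f(x)=v-u^2.
\]
Robinson's condition holds everywhere. Let $-c_1/2\in E$ and $c_2<1$; these $c$ form a set of positive measure. Then $x^*=(-c_1/2,0)$ is a KKT point with $Z=\diag(1-c_2,0)$. It is not a local minimizer, since all other points of $E\times\{0\}$ are feasible and better. Choose simple zeros $u_k\to-c_1/2$ of $\varphi$, and put $x_k=(u_k,0)$. Then $X(x_k)=0$, and $\xi=0$ on $\mathcal C(x_k)$. So $x^*$ satisfies log-CAKKT2.

Thus Theorem~\ref{thm:generic} is false for $C^\infty$ constraints. Theorem~\ref{thm:main}(ii) still applies here, because the algorithm ties the tolerance $\gamma_k$ to $\sigma_k$.

\subsection{B-stationarity cannot be omitted}

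Let $g(x)=v(u^2+v^4)$ and $f=0$, and let $c_1\ne0$ and $c_2>0$. Then $\Omega=\{v=0\}$ contains no B-stationary point. With $\sigma=t^9$ and $x=(t^2a,tb)$,
\[
t^{-1}\big(f_c(x)+P(x)/\sigma\big)=-c_1ta-c_2b+\tfrac12b^2(a^2+b^4)^2.
\]
For $t=0$, the right-hand side has a critical point at $a=0$, $b=(c_2/5)^{1/9}$, with Hessian $\diag(2b^6,45b^8)\succ0$. By the implicit function theorem, the penalty functions have local minimizers tending to the origin, with $P/\sigma=O(t)$. By Lemma~\ref{lem:convert}, the origin satisfies log-CAKKT2 for this whole open set of vectors $c$.

\section{Conclusion}
\label{sec:conclusion}

For almost every linear perturbation of the objective, a bounded run of a stabilized SQSDP method with curvature steps needs no constant rank assumption to identify local minimizers. First-order information at a feasible accumulation point suffices: bounded multiplier estimates for $C^2$ constraints, and B-stationarity for analytic ones. In the first case, strict complementarity, second-order sufficiency and the primal-dual error bound are conclusions instead of assumptions.

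Our results do not exclude infeasible stationary points of $P$ for nonlinear constraints. The rate in Theorem~\ref{thm:main}(ii) counts outer iterations only, and we have not tested the method numerically. Bounding the total number of subproblems, and the size of the constants for random $c$, are natural next questions.

\begin{thebibliography}{99}
\small

\bibitem{AZ22} A.~A. Ahmadi and J.~Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Math. Program.}, 195, 2022.

\bibitem{ABMS10} R.~Andreani, E.~G. Birgin, J.~M. Mart\'inez, and M.~L. Schuverdt. Second-order negative-curvature methods for box-constrained and general constrained optimization. \emph{Comput. Optim. Appl.}, 45, 2010.

\bibitem{AFHSS21} R.~Andreani, E.~H. Fukuda, G.~Haeser, D.~O. Santos, and L.~D. Secchin. On the use of Jordan algebras for improving global convergence of an augmented Lagrangian method in nonlinear semidefinite programming. \emph{Comput. Optim. Appl.}, 79, 2021.

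\bibitem{AHPSS25} R.~Andreani, G.~Haeser, R.~W. Prado, M.~L. Schuverdt, and L.~D. Secchin. Global convergence of a second-order augmented Lagrangian method under an error bound condition. \emph{J. Optim. Theory Appl.}, 2025.

\bibitem{AHPS25} R.~Andreani, G.~Haeser, R.~W. Prado, and L.~D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025, revised 2026.

\bibitem{AHRS17} R.~Andreani, G.~Haeser, A.~Ramos, and P.~J.~S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. \emph{IMA J. Numer. Anal.}, 37, 2017.

\bibitem{AHV20} R.~Andreani, G.~Haeser, and D.~S. Viana. Optimality conditions and global convergence for nonlinear semidefinite programming. \emph{Math. Program.}, 180, 2020.

\bibitem{AMS10} R.~Andreani, J.~M. Mart\'inez, and B.~F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. \emph{SIAM J. Optim.}, 20, 2010.

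\bibitem{BHS24} P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. \emph{Math. Oper. Res.}, 49, 2024.

\bibitem{BDL07} J.~Bolte, A.~Daniilidis, and A.~S. Lewis. The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17, 2007.

\bibitem{BDL11} J.~Bolte, A.~Daniilidis, and A.~S. Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math. Oper. Res.}, 36, 2011.

\bibitem{BDLS07} J.~Bolte, A.~Daniilidis, A.~S. Lewis, and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18, 2007.

\bibitem{DD22} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.}, 22, 2022.

\bibitem{DGS16} D.~Dorsch, W.~G\'omez, and V.~Shikhman. Sufficient optimality conditions hold for almost all nonlinear semidefinite programs. \emph{Math. Program.}, 158, 2016.

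\bibitem{DM96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.

\bibitem{DIL16} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem{FS10} D.~Fern\'andez and M.~Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. \emph{Math. Program.}, 125, 2010.

\bibitem{GKR17} P.~E. Gill, V.~Kungurtsev, and D.~P. Robinson. A stabilized SQP method: global convergence. \emph{IMA J. Numer. Anal.}, 37, 2017.

\bibitem{GT99} N.~I.~M. Gould and Ph.~L. Toint. A note on the convergence of barrier algorithms to second-order necessary points. \emph{Math. Program.}, 85, 1999.

\bibitem{Ha18} G.~Haeser. A second-order optimality condition with first- and second-order complementarity associated with global convergence of algorithms. \emph{Comput. Optim. Appl.}, 70, 2018.

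\bibitem{IS12} A.~F. Izmailov and M.~V. Solodov. Stabilized SQP revisited. \emph{Math. Program.}, 133, 2012.

\bibitem{LYF25} H.~Li, Y.~Yamakawa, and E.~H. Fukuda. Second-order sequential optimality conditions for nonlinear semidefinite optimization problems. arXiv:2507.21495, 2025.

\bibitem{LFF18} B.~F. Louren\c{c}o, E.~H. Fukuda, and M.~Fukushima. Optimality conditions for nonlinear semidefinite programming via squared slack variables. \emph{Math. Program.}, 168, 2018.

\bibitem{MS19} B.~S. Mordukhovich and M.~E. Sarabi. Criticality of Lagrange multipliers in variational systems. \emph{SIAM J. Optim.}, 29, 2019.

\bibitem{OYF22} K.~Okabe, Y.~Yamakawa, and E.~H. Fukuda. A revised sequential quadratic semidefinite programming method for nonlinear semidefinite optimization. arXiv:2204.00369, 2022.

\bibitem{Pa84} W.~Paw\l{}ucki. Le th\'eor\`eme de Puiseux pour une application sous-analytique. \emph{Bull. Polish Acad. Sci. Math.}, 32, 1984.

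\bibitem{Sh97} A.~Shapiro. First and second order analysis of nonlinear semidefinite programs. \emph{Math. Program.}, 77, 1997.

\bibitem{SR79} J.~E. Spingarn and R.~T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4, 1979.

\bibitem{WD21} S.~Wang and C.~Ding. Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming. arXiv:2110.10594, 2021.

\bibitem{YO22} Y.~Yamakawa and T.~Okuno. A stabilized sequential quadratic semidefinite programming method for degenerate nonlinear semidefinite programs. \emph{Comput. Optim. Appl.}, 83, 2022.

\end{thebibliography}

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $X^*:=X(x^*)$, and let $\Pi$ be the orthogonal projector onto $\ker X^*$. Let $\lambda^\circ=(y^\circ,Z^\circ)$ be a strictly complementary multiplier, so that $Z^\circ\succeq\beta\Pi$ for some $\beta>0$.

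\medskip\noindent\textbf{Proof of Lemma~\ref{lem:eb}(i).}
Put $\delta:=\norm{\nabla_xL(x,\lambda)}+\norm{G(x)-(0,S)}$. Suppose that the bound $\norm{x-x^*}\le C\delta$ fails. Then there are admissible $(x_j,\lambda_j,S_j)$ with $h_j:=x_j-x^*\to0$, $h_j\ne0$ and $\delta_j=o(\norm{h_j})$. We may assume that $h_j/\norm{h_j}\to\xi$ and $\lambda_j\to\lambda=(y,Z)$. Then $\lambda\in\Lambda(x^*)$, and Taylor's formula gives
\begin{align}
(0,S_j-X^*)&=DG(x^*)h_j+o(\norm{h_j}),\label{eq:A1}\\
\nabla_xL(x^*,\lambda_j)&=-\nabla^2_{xx}L(x^*,\lambda)h_j+o(\norm{h_j}).\label{eq:A2}
\end{align}
Note that $DG(x^*)^*(\lambda^\circ-\lambda_j)=\nabla_xL(x^*,\lambda_j)\to0$. Taking the inner product of~\eqref{eq:A1} with $\lambda^\circ-\lambda_j$ therefore yields
\[
\inner{Z^\circ}{S_j}+\inner{Z_j}{X^*}=o(\norm{h_j}).
\]
Both terms are nonnegative, so $\Pi S_j\Pi=o(\norm{h_j})$. By~\eqref{eq:A1}, $\xi\in T(x^*)$.

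Let $\eta\in T(x^*)$, and write
\[
\A(x^*)\xi=A_\xi X^*+X^*A_\xi^\top,\qquad \A(x^*)\eta=A_\eta X^*+X^*A_\eta^\top.
\]
We have $\inner{\nabla f(x^*)}{\eta}=2\,\tr(A_\eta X^*Z^\circ)=0$. Since $S_jZ_j=0$, it follows that
\[
\inner{\nabla_xL(x^*,\lambda_j)}{\eta}=-2\,\tr(A_\eta X^*Z_j)=2\,\tr\big(A_\eta(S_j-X^*)Z_j\big).
\]
Divide by $\norm{h_j}$, and use~\eqref{eq:A1}, \eqref{eq:A2} and $X^*Z=0$. In the limit,
\[
\inner{\nabla^2_{xx}L(x^*,\lambda)\xi}{\eta}+2\,\tr(A_\eta X^*A_\xi^\top Z)=0.
\]
The left-hand side is the bilinear form of $q_\lambda$ at $(\xi,\eta)$. So the unit vector $\xi$ lies in the kernel of the reduced Hessian, a contradiction.

For the dual bound, we may assume $\delta\le1$. The primal bound gives $X^*Z=(X^*-S)Z=O(\delta)$, so $Z-\Pi Z\Pi=O(\delta)$. Hence $(y,\Pi Z\Pi)$ solves the linear system
\[
\nabla_xL(x^*,\lambda')=0,\qquad Z'=\Pi Z'\Pi
\]
in $\lambda'=(y',Z')$ up to an error $O(\delta)$. The system is consistent, since $\lambda^\circ$ solves it. So it has a solution $\lambda'$ with $\lambda'-\lambda=O(\delta)$ and $Z'\succeq-C\delta\Pi$. With $t:=\min\{1,C\delta/\beta\}$, the point $(1-t)\lambda'+t\lambda^\circ$ belongs to $\Lambda(x^*)$ and is within $O(\delta)$ of $\lambda$.\qed

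\medskip\noindent\textbf{Proof of Lemma~\ref{lem:eb}(ii).}
A nonsingular positive semidefinite form is positive definite. Use the reduction $\Phi=(g,Y)$ at $x^*$. Let $w^\circ=(y^\circ,W^\circ)$, with $W^\circ\succ0$, correspond to $\lambda^\circ$, and put $\ell:=f-\inner{w^\circ}{\Phi}$. Then $\nabla\ell(x^*)=0$. By~\eqref{eq:reduced}, $\nabla^2\ell(x^*)$ is positive definite on $\ker D\Phi(x^*)$. So, for large $\rho$, the function $\ell+\rho\norm\Phi^2$ has value $f(x^*)$, zero gradient and a positive definite Hessian at $x^*$. For feasible $z$ near $x^*$, we have $g(z)=0$, and $Y(z)\succeq0$ is small. Hence
\[
f(z)=\ell(z)+\inner{W^\circ}{Y(z)}\ge\ell(z)+\rho\norm{\Phi(z)}^2,
\]
which gives quadratic growth.\qed

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

We use Puiseux's theorem with parameters~\cite{Pa84}, combined with cell decomposition, in the following form. Let $V\subset\R^r$ be an open box and let $u\colon V\times(0,1)\to\R$ be definable. After $V$ is replaced by a suitable nonempty open subbox and $(0,1)$ by some $(0,t_0)$, either $u\equiv0$ or
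\[
u(s,t)=t^{e/N}\,\tilde u(s,t^{1/N}).
\]
Here $e$ and $N\ge1$ are integers, and $\tilde u$ is analytic and has no zeros near $\overline V\times[0,t_0^{1/N}]$. The unbounded case reduces to the bounded one, because $u$ is the quotient of $u/(1+u^2)$ and $1/(1+u^2)$. On the smaller domain, two consequences hold:
\begin{itemize}
\item[(P1)] $\norm{\nabla_su(s,t)}\le C|u(s,t)|$.
\item[(P2)] If $u(s,t)$ has a finite limit $u_0(s)$ as $t\to0$, then $u_0$ is analytic and $\nabla_su(s,t)\to\nabla u_0(s)$.
\end{itemize}
By shrinking repeatedly, they can be arranged for finitely many functions at once.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:strata}.}
Split $\R^n$ into half-open unit cubes. It suffices to find a finite partition of the intersection $\Omega_0$ of $\Omega$ with one cube.

\medskip\noindent\textbf{Step 1: removing the objective.}
Let $\mathcal J$ be the set of triples $(z,p,\Gamma)\in\Omega_0\times\R^n\times\S^n$ with the following property. For each $t\in(0,1)$, there are $x$ and $\lambda=(y,Z)$ such that
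\begin{equation}
\label{eq:B1}
\max\Big\{\norm{x-z},\ \norm{DG(x)^*\lambda-p},\ \max_i|y_ig_i(x)|,\ \norm{X(x)Z}\Big\}\le t
\end{equation}
and, for all $(\xi,a,A)\in\mathcal C(x)$,
\begin{equation}
\label{eq:B2}
\inner{\Gamma\xi}{\xi}-\inner{\lambda}{D^2G(x)[\xi,\xi]}+2\inner{Z}{AX(x)A^\top}\ge-t\norm{(\xi,a,A)}^2.
\end{equation}
The set $\mathcal J$ is definable and does not involve $f$. If $z\in\Omega_0$ satisfies log-CAKKT2 for a $C^2$ objective $f$, then $(z,\nabla f(z),\nabla^2f(z))\in\mathcal J$.

Let $M\subset\Omega_0$ be a definable $C^2$ manifold. Call $z\in M$ \emph{good for $M$} if, for every $(z,p,\Gamma)\in\mathcal J$, the restriction to $M$ of
\begin{equation}
\label{eq:B3}
x\mapsto\inner{p}{x-z}+\tfrac12\inner{\Gamma(x-z)}{x-z}
\end{equation}
has a critical point at $z$ with positive semidefinite Hessian. The other points of $M$ are \emph{bad}, and they form a definable set.

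We claim that the bad set has empty interior in $M$. The theorem follows from this claim by induction on the dimension. Indeed, split a definable subset of $\Omega_0$ into finitely many $C^2$ cells. From each cell, remove the relative closure of its bad set. What remains is open in the cell and consists of good points. The removed sets have smaller dimension, and we treat them in the same way. Cells of dimension zero have no bad points.

\medskip\noindent\textbf{Step 2: a family of approximating arcs.}
Suppose that the claim fails. Then there is a definable $C^2$ parametrization $z(s)$ of an open set of bad points, with $s$ in an open box $V$. By definable selection, choose $p(s)$ and $\Gamma(s)$ showing that $z(s)$ is bad. Choose also definable $x(s,t)$ and $\lambda(s,t)$ satisfying~\eqref{eq:B1} and~\eqref{eq:B2}, and a definable spectral decomposition
\[
X=U\,\diag(\mu_1,\dots,\mu_d)\,U^\top,\qquad U^\top U=I.
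\]
From now on, $g$, $X$, $G$ and their derivatives are evaluated at $x(s,t)$. Put
\[
\hat p:=DG^*\lambda,\qquad w_i:=y_ig_i,\qquad W:=XZ.
\]
Shrink the domain so that (P1) and (P2) apply to all entries of $x$, $\lambda$, $g$, $U$, $\mu$, $\hat p$, $w$ and $W$. Fix any direction in the $s$-space, and denote differentiation in that direction by a dot. All limits below are taken as $t\to0$ with $s$ fixed. By~\eqref{eq:B1} and (P2), $p$ is differentiable, and
\begin{equation}
\label{eq:B4}
\dot x\to\dot z,\qquad \hat p\to p,\qquad \dot{\hat p}\to\dot p,\qquad w,\ \dot w,\ W,\ \dot W\to0.
\end{equation}
By (P1), we can write $\dot g_i=a_ig_i$ and $\dot\mu_j=2b_j\mu_j$ with $a$ and $b$ bounded. Since $U$ is bounded, (P1) also shows that $\dot U$ is bounded. So the matrix
\[
A:=\dot UU^\top+U\,\diag(b_1,\dots,b_d)\,U^\top
\]
is bounded, and it satisfies $\dot X=AX+XA^\top$. Hence $(\dot x,a,A)$ belongs to $\mathcal C(x)$ and stays bounded as $t\to0$.

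\medskip\noindent\textbf{Step 3: the first-order limit.}
We have
\[
\inner{\hat p}{\dot x}=\sum_iy_i\dot g_i+\inner{Z}{\dot X}=\sum_ia_iw_i+2\,\tr(AW)\to0.
\]
Thus $\inner{p}{\dot z}=0$ throughout $V$. Differentiating this identity gives
\begin{equation}
\label{eq:B5}
\inner{\dot p}{\dot z}=-\inner{p}{\ddot z}.
\end{equation}

\medskip\noindent\textbf{Step 4: the second-order limit.}
Differentiating $\hat p=DG^*\lambda$ yields
\[
\inner{\dot{\hat p}}{\dot x}=\inner{\lambda}{D^2G[\dot x,\dot x]}+\sum_i\dot y_i\dot g_i+\inner{\dot Z}{\dot X}.
\]
From $\dot w_i=\dot y_ig_i+a_iw_i$, we get $\dot y_i\dot g_i=a_i(\dot w_i-a_iw_i)\to0$. From $X\dot Z=\dot W-\dot XZ$, we get
\[
\inner{\dot Z}{\dot X}=2\,\tr(AX\dot Z)=2\,\tr(A\dot W)-2\,\tr(A^2W)-2\inner{Z}{AXA^\top}.
\]
The first two terms on the right tend to zero by~\eqref{eq:B4}. Here, as in Step 3, the whole product $XZ$ is needed, and not only its trace. We conclude that
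\[
\inner{\lambda}{D^2G[\dot x,\dot x]}-2\inner{Z}{AXA^\top}\to\inner{\dot p}{\dot z},
\]
although the two terms may diverge separately. Now insert $(\dot x,a,A)$ in~\eqref{eq:B2}, let $t\to0$, and use~\eqref{eq:B5}. This gives
\[
\inner{\Gamma\dot z}{\dot z}+\inner{p}{\ddot z}\ge0.
\]
The direction was arbitrary. Together with $\inner{p}{\dot z}=0$, this says that the restriction of~\eqref{eq:B3} to $M$ has a critical point at $z(s)$ with positive semidefinite Hessian. That contradicts the choice of $p(s)$ and $\Gamma(s)$, and the claim is proved.\qed

\end{document}
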